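# Lyusternik–Graves theorem with a modulus of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A globally metrically regular mapping $F$ with closed graph, from a complete metric space into a real normed space, is perturbed by a mapping $G$ whose Lipschitz constant may approach or equal the rate of regularity of $F$. Let $G$ be single-valued, or convex-valued and suitably closed. We bound the distance to the solutions of $y\in F(x)+G(x)$ by an explicit integral formed from a modulus of continuity of $G$, provided this integral converges. For every continuous modulus, convergence is necessary for solvability in this generality, and the bound is optimal within a factor of 8. For bounded perturbations of this kind, when the ratio of the two constants is $q<1$, the classical stability factor $1/(1-q)$ is replaced by the optimal factor $q^{-1}\ln(1/(1-q))$. For single-valued perturbations with values in a Banach space, the factor can be replaced by 1 for all $q<1$ exactly when the space is isometric to a space $C_\sigma(K)$ of odd continuous functions.

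**Keywords:** metric regularity; Lyusternik–Graves theorem; modulus of continuity; set-valued mapping; $C_\sigma$-space

**AMS Subject Classification:** 49J53; 47H04; 46B04; 90C31

## 1. Introduction

Metric regularity says that an inclusion $y\in F(x)$ has a solution whose distance from a given point is controlled by the residual at that point. Its importance in variational analysis is largely due to its stability under perturbations (see the monograph [15]).

For a mapping $F:X\rightrightarrows Y$ between metric spaces, the *rate of regularity* $r[F]$ is the supremum of all $a\ge0$ such that
$$a\,d(x,F^{-1}(y))\le d(y,F(x)),\qquad \forall x\in X,\ y\in Y. \tag{1}$$
Let $l[G]$ denote the Lipschitz constant of $G:X\rightrightarrows Y$ with respect to the Hausdorff distance $h$. Extending Milyutin's version [9] of the Lyusternik–Graves theorem, Dmitruk and Kruger [8, Theorem 2.1] proved that
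$$r[F+G]\ge r[F]-l[G]. \tag{2}$$
Here $X$ is complete, $Y$ is normed, $\operatorname{gph}F$ is closed, and $G$ satisfies the following condition:

**(C)** If $x_n\to x$, then every Cauchy sequence $w_n\in G(x_n)$ has a limit in $G(x)$.

Inequality (2) has counterparts for coincidence points [2], local sums [20], almost regular mappings [5] and directional regularity [10]. Exactness results for its constant are given in [12, 14]. However, (2) describes $G$ by a single number. The resulting error bound grows like $(r[F]-l[G])^{-1}$ and disappears when $l[G]=r[F]$.

More can be said if $h(G(x),G(x'))\le\varphi(d(x,x'))$ with a nonlinear function $\varphi$. When $r[F]=1$, one Lyusternik step turns a residual $\rho$ into $\varphi(\rho)$ at the cost of a displacement $\rho$. This leads to the series of iterates
$$S(\rho)=\rho+\varphi(\rho)+\varphi(\varphi(\rho))+\dots \tag{3}$$
Such series underlie the induction theorems of Khanh, Kruger and Thao [16, Theorem 2.4 and Remark 2.8] and the fixed point theorems in [7, 21]. These are the closest earlier results known to us.

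We show that (2) and (3) can be substantially improved for convex-valued perturbations, and in particular for the single-valued ones of Milyutin's theorem. Under the assumptions listed after (2), we obtain:

(i) an integral error bound for convex-valued $G$ with $l[G]\le r[F]$. It can be finite when (3) diverges, and is optimal within a factor of 8 for every continuous $\varphi$ (Theorems 2.1 and 5.1);

(ii) the optimal stability estimate for bounded convex-valued $G$ with $l[G]<r[F]$. Its growth as $l[G]\to r[F]$ is only logarithmic (Theorems 3.1 and 5.1);

(iii) a version of (2) valid at each scale separately, for single-valued perturbations with values in spaces such as $C(K)$, $L_\infty$ or $\mathbb R^n$ with the maximum norm. Here $\varphi$ is continuous with $\varphi(s)<r[F]s$ for $s>0$, and no summability is required (Theorem 4.1 and Corollary 4.2);

(iv) a description of all Banach spaces $Y$ in which Theorem 4.1 is true (Theorem 4.3).

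Optimality in (i) and (ii) refers to the class of all admissible spaces. It is shown by single-valued examples.

Several tools are borrowed. Section 2 combines Lyusternik's iteration with anchoring, as used for nonexpansive mappings by Halpern [13]. Section 3 uses the classical continuation method. The constructions in Sections 4 and 5 are suggested by Rado's lion and man game [3], in which logarithmic bounds on the time of approximate capture are known [1]. The space in Section 5 is a variant of the Lipschitz-free (Arens–Eells) space [22].

All linear spaces are real. We write $B_t(x)$ for the closed ball with centre $x$ and radius $t$, and put $t_+=\max\{t,0\}$, $d(x,\emptyset)=\infty$ and $1/0=\infty$.

## 2. Moduli of continuity and Lyusternik–Graves theorem

We use the following assumptions.

**(A1)** $X$ is a complete metric space, $Y$ is a normed space, $F:X\rightrightarrows Y$ has nonempty closed graph, and $a$ is a real number with $0<a\le r[F]$.

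**(A2)** $G:X\rightrightarrows Y$ has nonempty values and satisfies (C).

Condition (C) holds if $G$ is single-valued and continuous, or if $Y$ is complete and $\operatorname{gph}G$ is closed.

By a *modulus* of $G$ we mean a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ such that
$$h(G(x),G(x'))\le\varphi(d(x,x'))\quad(x,x'\in X),\qquad \varphi(s)\le as\quad(s\ge0).$$
A modulus exists exactly when $l[G]\le a$. The number
$$m(s)=a-\varphi(s)/s\in[0,a]$$
is the analogue of $a-l[G]$ at the scale $s>0$. Put
$$\mu(t)=\sup_{s>0}\,m(s)\min\Big\{1,\frac{t}{as}\Big\},\qquad V(\rho)=\int_0^\rho\frac{dt}{\mu(t)}. \tag{4}$$
The function $\mu$ is nondecreasing, and $\mu(t)/t$ is nonincreasing. In particular, $V(\rho)$ is finite either for all $\rho>0$ or for none.

**Theorem 2.1.** *Assume (A1) and (A2). Let $G$ be convex-valued with a modulus $\varphi$, and let $V(1)<\infty$. Then $F+G$ is surjective and*
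$$d\big(x,(F+G)^{-1}(y)\big)\le V\big(d(y,(F+G)(x))\big),\qquad\forall x\in X,\ y\in Y. \tag{5}$$
*Without convexity, the same holds if $\mu$ is replaced in the definition of $V$ by $\mu_0(t)=\sup_{0<s\le t/a}m(s)$.*

If $l[G]<a$ and $\varphi(s)=l[G]s$, then $\mu=\mu_0=a-l[G]$, and we recover (2). The assertion about $\mu_0$ is of the known type (3). It is included so that the theorem contains (2) in full. The new feature is that, for convex values, the scales $s>t/a$ also contribute, however small the residual $t$ is.

For the proof, fix $y\in Y$. Let $Z$ be the set of triples $z=(x,v,w)$ with $v\in F(x)$ and $w\in G(x)$, and put
$$e(z)=\|y-v-w\|,\qquad D(z,z')=\max\{d(x,x'),\ \|w-w'\|/a\}.$$

**Lemma 2.2.** *Assume (A1) and (A2), and let $\varphi$ be a modulus of $G$. Let $z\in Z$, $s>0$ and $\lambda\in(0,1]$ satisfy $\lambda as\le e(z)$. Suppose that $G$ is convex-valued or $\lambda=1$. Then for every $\varepsilon>0$ there is $z'\in Z$ with*
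$$D(z,z')\le s+\varepsilon,\qquad e(z')\le e(z)-\lambda s\,m(s)+\varepsilon.$$

**Proof.** Write $z=(x_0,v_0,w_0)$. Take $\delta\in(0,\lambda as)$ and put $\tau=\lambda as-\delta$. Let $y'$ be the point of the segment $[v_0+w_0,y]$ at distance $\tau$ from $v_0+w_0$, so that $\|y-y'\|=e(z)-\tau$. Choose $\theta>1$ so close to 1 that
$$\kappa:=\theta^2(1-\lambda)<1,\qquad \theta^2\tau<as(1-\kappa).$$
Define recursively
$$v_{k+1}=y'-\lambda w_0-(1-\lambda)w_k.$$
By (1) and the inequality $l[G]\le a$, we can choose $x_{k+1}\in F^{-1}(v_{k+1})$ and $w_{k+1}\in G(x_{k+1})$ with
$$a\,d(x_k,x_{k+1})\le\theta\|v_{k+1}-v_k\|,\qquad \|w_{k+1}-w_k\|\le\theta a\,d(x_k,x_{k+1}).$$
When a right-hand side vanishes, we keep the previous point.

We have $\|v_1-v_0\|=\tau$ and $\|v_{k+1}-v_k\|=(1-\lambda)\|w_k-w_{k-1}\|$ for $k\ge1$. Hence $\|v_{k+1}-v_k\|\le\kappa^k\tau$, and summation gives
$$d(x_0,x_k)<s,\qquad\|w_k-w_0\|<as.$$

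Fix $k$ with $\|v_{k+1}-v_k\|\le\delta$. Since $d(x_0,x_k)<s$, there is $w^*\in G(x_k)$ with $\|w^*-w_0\|\le\varphi(s)+\delta$. The point $w'=(1-\lambda)w_k+\lambda w^*$ belongs to $G(x_k)$. Thus $z'=(x_k,v_k,w')\in Z$ and $D(z,z')\le s+\delta/a$. Moreover,
$$y'-v_k-w'=(v_{k+1}-v_k)+\lambda(w_0-w^*),$$
and therefore
$$e(z')\le e(z)-\tau+\delta+\lambda(\varphi(s)+\delta)\le e(z)-\lambda s\,m(s)+3\delta.$$
It remains to take $\delta$ sufficiently small. □

**Proof of Theorem 2.1.** Let $\nu=\mu$ in the convex case and $\nu=\mu_0$ in the other case. Then $\nu(t)$ is the supremum of $\lambda m(s)$ over the pairs $(\lambda,s)$ allowed in Lemma 2.2 with $\lambda as\le t$. The function $\nu$ is nondecreasing, and it is positive because $V$ is finite.

Fix $c>1$ and write $z'\preceq z$ if
$$D(z,z')\le c\,[V(e(z))-V(e(z'))].$$
This relation is reflexive and transitive. We claim that, for every $z\in Z$, the number $t=\inf\{e(z'):z'\preceq z\}$ is zero.

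Suppose that $t>0$. Choose an allowed pair with $\lambda as\le t$ and $c\lambda m(s)>\nu(t)$. Put $\Delta=\lambda s\,m(s)\in(0,t]$. Then
$$c\,[V(t)-V(t-\Delta)]\ge c\Delta/\nu(t)>s.$$
By continuity of $V$, there is $\varepsilon\in(0,\Delta/2)$ such that
$$c\,[V(t)-V(t-\Delta+2\varepsilon)]\ge s+\varepsilon.$$
Take $z'\preceq z$ with $t\le e(z')\le t+\varepsilon$. Lemma 2.2 provides $z''$ with $D(z',z'')\le s+\varepsilon$ and $e(z'')\le t-\Delta+2\varepsilon<t$. The last display shows that $z''\preceq z'\preceq z$, contrary to the definition of $t$.

Starting from any $z_0=(x,v_0,w_0)\in Z$, we can therefore find triples $z_n=(x_n,v_n,w_n)$ with $z_{n+1}\preceq z_n$ and $e(z_n)\to0$. They satisfy
$$\sum_nD(z_n,z_{n+1})\le cV(e(z_0)).$$
Hence $x_n$ converges to some $\hat x$ and $(w_n)$ is a Cauchy sequence. By (C), $w_n\to\hat w\in G(\hat x)$. Then $v_n\to y-\hat w$, and this point lies in $F(\hat x)$ because $\operatorname{gph}F$ is closed.

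Thus $y\in(F+G)(\hat x)$ and $d(x,\hat x)\le cV(e(z_0))$. Letting $c\downarrow1$ and taking the infimum over $v_0,w_0$ gives (5). If $F(x)=\emptyset$, the right-hand side of (5) is infinite. □

The next example shows that the theorem gives solvability in cases where the series (3) diverges.

**Example 2.3.** Let $a=1$ and $s_k=4^{-2^k}$ for $k\ge0$, so that $s_{k+1}=s_k^2$. Put
$$\varphi(s)=s-\sum_{k\ge1}s_{k-1}(s-s_k)_+.$$
This function is concave and increasing. On $[0,s_k]$ it satisfies $\varphi(s)\ge(1-2s_k)s$, so $S(s_k)\ge1/2$. By monotonicity, $S\ge1/2$ on $(0,\infty)$. Every tail of (3) is again a value of $S$ at a positive point. Hence $S(\rho)=\infty$ for all $\rho>0$.

On the other hand, $m(2s_k)\ge s_{k-1}/2$ for $k\ge1$, which gives $\mu(t)\ge t/(4s_{k-1})$ for $t\le s_k$. Integrating over the intervals $[s_{k+1},s_k]$, we obtain
$$V(s_1)\le\sum_{k\ge1}4s_{k-1}\ln(1/s_k)<\infty.$$

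## 3. Bounded perturbations

Let $l[G]\le qa$ with $0<q<1$, and let $v^\circ\in F(x^\circ)$. If the values of $G$ stay within distance $\beta$ of $y-v^\circ$, then (2) gives
$$d\big(x^\circ,(F+G)^{-1}(y)\big)\le\frac\beta a\cdot\frac1{1-q}. \tag{6}$$
This is the usual stability estimate, which for fixed points goes back to Lim [18]. Convexity improves the order of its dependence on $q$.

**Theorem 3.1.** *Assume (A1) and (A2). Let $G$ be convex-valued with $l[G]\le qa$, where $0<q<1$. Suppose that $v^\circ\in F(x^\circ)$, $y\in Y$ and $d(y-v^\circ,G(x))\le\beta<\infty$ for all $x\in X$. Then*
$$d\big(x^\circ,(F+G)^{-1}(y)\big)\le\frac\beta a\cdot\frac1q\ln\frac1{1-q}. \tag{7}$$

**Proof.** Put $H(x)=G(x)-y+v^\circ$, so that $d(0,H(x))\le\beta$. We have to solve the inclusion $v^\circ\in(F+H)(x)$. By (2), $r[F+\theta H]\ge a(1-q\theta)$ for $\theta\in(0,1]$.

Fix $n$ and let $\theta_k=k/n$. We construct points $x_k$ with $v^\circ\in(F+\theta_kH)(x_k)$, starting with $x_0=x^\circ$. Given $x_k$ with $k<n$, convexity yields
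$$\theta_{k+1}H(x_k)=\theta_kH(x_k)+n^{-1}H(x_k).$$
Hence $d(v^\circ,(F+\theta_{k+1}H)(x_k))\le\beta/n$, and $x_{k+1}$ can be chosen with
$$d(x_k,x_{k+1})\le\frac{\beta+1/n}{na(1-q\theta_{k+1})}.$$
The point $x_n$ is a solution. As $n\to\infty$, the sum of these bounds tends to $(\beta/a)\int_0^1(1-q\theta)^{-1}d\theta$, which is the right-hand side of (7). □

**Example 3.2.** Convexity is essential. Let $X=Y=\mathbb R$, $a=1$, $F(x)=x$, $G(x)=-qx+\mathbb Z$, $x^\circ=v^\circ=0$ and $y=\beta=1/2$. The distance to the solution set is $1/(2(1-q))$. Thus (6) is an equality and (7) fails.

The function $\varphi(s)=\min\{qs,1/2\}$ is a modulus of $G$. For it, $\mu(t)\ge\max\{1-q,t/2\}$ when $t\le1$, so $V(1/2)=O(\ln\frac1{1-q})$ as $q\to1$. Hence $\mu_0$ cannot be replaced by $\mu$ in the last assertion of Theorem 2.1.

## 4. Mappings into function spaces

In some spaces $Y$, single-valued perturbations require neither the integral condition of Theorem 2.1 nor the logarithm in (7).

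For a real function $y$ and $t>0$, put $y^{[t]}=\max\{-t,\min\{y,t\}\}$. We say that $Y$ *admits truncations* if it is linearly isometric to a linear space of bounded functions on some set, with the supremum norm, which is closed under all the operations $y\mapsto y^{[t]}$.

Examples include $\mathbb R^n$ with the maximum norm, $c_0$, $\ell_\infty$, $C(K)$ and $L_\infty$, and finite products of such spaces with the maximum norm. Another example is
$$C_\sigma(K)=\{y\in C(K):y\circ\sigma=-y\},$$
where $\sigma$ is a continuous involution of a compact Hausdorff space $K$ (see [17]).

Truncations satisfy $\|y^{[t]}\|\le t$ and
$$\|p-y^{[t]}\|\le\max\{\|p-y\|,\ \|p\|-t\},\qquad\forall p\in Y. \tag{8}$$
Indeed, at a point where $y>t$ we have $p-t\le\|p\|-t$ and $t-p\le y-p$. The case $y<-t$ is symmetric, and elsewhere $y^{[t]}=y$.

**Theorem 4.1.** *Assume (A1), and let $Y$ admit truncations. Let $g:X\to Y$ have a continuous modulus $\varphi$ with $\varphi(s)<as$ for all $s>0$. If $v^\circ\in F(x^\circ)$, $y\in Y$, $t_0>0$ and*
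$$\sup_{x\in B_{t_0}(x^\circ)}\|y-v^\circ-g(x)\|<at_0,$$
*then $y\in(F+g)(B_{t_0}(x^\circ))$.*

If $F^{-1}$ is single-valued, this follows in any normed space from the Boyd–Wong theorem [4]. Theorem 4.3 shows that, for general $F$, the assumption on $Y$ is needed.

**Proof.** Put $w=y-g$. Call a triple $(x,v,t)$ *good* if $v\in F(x)$, $t>0$ and
$$\beta:=\sup_{u\in B_t(x)}\|w(u)-v\|<at.$$
Given a good triple, put $t'=(t+\varphi(t)/a)/2$, so that $\varphi(t)<at'<at$. Choose $\tau>0$ with $\beta-at'<\tau<a(t-t')$, and let
$$v'=v+(w(x)-v)^{[\tau]}.$$
Since $\|v'-v\|<a(t-t')$, there is $x'\in F^{-1}(v')$ with $d(x,x')\le t-t'$. For $u\in B_{t'}(x')\subset B_t(x)$, inequality (8) gives
$$\|w(u)-v'\|\le\max\{\|w(u)-w(x)\|,\ \beta-\tau\}\le\max\{\varphi(t),\ \beta-\tau\}<at'.$$
Thus $(x',v',t')$ is good.

Starting from $(x^\circ,v^\circ,t_0)$, we obtain good triples $(x_n,v_n,t_n)$ with $d(x_n,x_{n+1})\le t_n-t_{n+1}$. The limit $\bar t$ of the decreasing sequence $(t_n)$ satisfies $\varphi(\bar t)=a\bar t$, so $\bar t=0$. The points $x_n$ converge to some $\hat x\in B_{t_0}(x^\circ)$. Since $\|w(x_n)-v_n\|\le at_n$, we have $v_n\to w(\hat x)$. Closedness of $\operatorname{gph}F$ gives $y-g(\hat x)\in F(\hat x)$. □

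**Corollary 4.2.** *Let $F$, $Y$, $g$ and $\varphi$ be as in Theorem 4.1. Then, for all $x\in X$, $y\in Y$ and $t>0$,*
$$d(y,(F+g)(x))<at-\varphi(t)\quad\Longrightarrow\quad y\in(F+g)(B_t(x)). \tag{9}$$

**Proof.** Choose $v\in F(x)$ with $\|y-v-g(x)\|<at-\varphi(t)$. Since $\|g(u)-g(x)\|\le\varphi(t)$ on $B_t(x)$, Theorem 4.1 applies. □

**Remark 1.** Implication (9) is (2) at the single scale $t$. If $\varphi(s)\le as-cs^p$ near zero, with $c>0$ and any $p>1$, it gives for small residuals
$$d\big(x,(F+g)^{-1}(y)\big)\le\big(d(y,(F+g)(x))/c\big)^{1/p}.$$
For concave $\varphi$, the radius $at-\varphi(t)$ cannot be increased: take $X=Y=\mathbb R$, $F(u)=au$, $g(u)=-\varphi(u_+)$ and $x=0$.

Theorem 4.1 has the following converse.

**Theorem 4.3.** *For a real Banach space $Y$, the following are equivalent:*

(i) *$Y$ admits truncations;*

(ii) *whenever $X$ is a complete metric space, $f,g:X\to Y$ are Lipschitz, $l[g]<1\le r[f]$ and $f(x^\circ)=0$, one has*
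$$d\big(x^\circ,(f+g)^{-1}(0)\big)\le\sup_{x\in X}\|g(x)\|;$$

(iii) *$Y$ is linearly isometric to a space $C_\sigma(K)$.*

The proof uses a regular mapping whose argument records the path followed by its value. Let $P$ be the set of finite sequences $x=(\Delta_1,\dots,\Delta_n)$ of nonzero vectors in a Banach space $Y$, including the empty sequence $x^\circ$. Put
$$|x|=\sum_k\|\Delta_k\|,\qquad d(x,x')=|x|+|x'|-2|x\wedge x'|,\qquad f(x)=\sum_k\Delta_k, \tag{10}$$
where $x\wedge x'$ is the longest common initial part. Thus $d$ is the path metric of a tree, whose edges correspond to appending one vector.

The mapping $f$ is 1-Lipschitz and extends to the completion $X_Y$ of $P$. Appending $v-f(x)$, if it is nonzero, shows that $d(x,f^{-1}(v))\le\|v-f(x)\|$ for $x\in P$ and $v\in Y$. By continuity, this holds on $X_Y$. Hence $r[f]\ge1$.

**Proof of Theorem 4.3.** The implication (iii)⇒(i) is clear, and (i)⇒(ii) follows from Theorem 4.1. Assume (ii); we may suppose that $Y\ne\{0\}$. Fix $y\in Y$ and $0<t<\|y\|$, and put
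$$N(p)=\max\{\|p-y\|,\ \|p\|-t\}.$$

*Step 1. For every $\rho\ge\|y\|$ and $\varepsilon>0$ there is $v\in B_t(0)$ such that $\|p-v\|\le\rho+\varepsilon$ whenever $N(p)\le\rho$.*

Suppose not. For each $v\in B_t(0)$, choose $p(v)$ with $N(p(v))\le\rho$ and $\|p(v)-v\|>\rho+\varepsilon$. Put $\rho'=\rho+\varepsilon/2$.

Regard $x\in P$ as a polygonal line from $0$ to $f(x)$. If $|x|\ge t$, let $x^t\in B_t(0)$ be its point at arc length $t$. Define $w(x)=y$ for $|x|\le t$, and
$$w(x)=y+\min\Big\{1,\frac{|x|-t}{\rho'}\Big\}\,\big(p(x^t)-y\big)\qquad\text{for }|x|>t.$$
Once defined, $x^t$ does not change when a vector is appended. Checking along the edges, we see that $w$ is Lipschitz with constant $\rho/\rho'<1$. Also $\|w(x)\|\le\rho+t$, because $y$ and all the points $p(v)$ lie in $B_{\rho+t}(0)$. Extend $w$ to $X_Y$. By (ii) with $g=-w$, the distance from $x^\circ$ to the set $\{f=w\}$ is at most $\rho+t$.

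Let $x\in P$. If $|x|\le t$, then $\|f(x)-w(x)\|\ge\|y\|-t$. If $t<|x|\le t+\rho'$, then
$$\|p(x^t)-w(x)\|\le\rho'-(|x|-t),\qquad\|f(x)-x^t\|\le|x|-t,$$
so $\|f(x)-w(x)\|\ge\rho+\varepsilon-\rho'=\varepsilon/2$. By density, $f\ne w$ throughout the open ball of radius $t+\rho'$ about $x^\circ$. This is a contradiction.

*Step 2. There is $v\in B_t(0)$ such that $\|p-v\|\le N(p)$ for all $p\in Y$.*

For $n\ge2$, let $v_n$ be given by Step 1 with $\rho=\|y\|+n$ and $\varepsilon=1/n$. The function $N$ is 1-Lipschitz. So if $N(p)\le\rho$, the ball $B_{\rho-N(p)}(p)$ is contained in $B_{\rho+1/n}(v_n)$. It follows that
$$\|p-v_n\|\le N(p)+1/n\qquad\text{whenever }N(p)\le\|y\|+n. \tag{11}$$

Let $k\ge n$ and $u\in\{v_n,v_k\}$. From (11) and $\|u\|\le t$ we get
$$N(u+y-p)\le N(p)+1/n\qquad\text{whenever }N(p)\le\|y\|+n.$$
Start at $p=y$, where $N(y)\le\|y\|$. Apply the reflections $p\mapsto v_k+y-p$ and $p\mapsto v_n+y-p$ alternately, $n$ times each. By induction, $N$ never exceeds $\|y\|+2$. The final point is $y+n(v_n-v_k)$, so
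$$n\|v_n-v_k\|\le\|y\|+2.$$
Thus $(v_n)$ converges, and by (11) its limit has the required property.

*Step 3. For every extreme point $\xi$ of the dual unit ball $B^*$, the vector $v$ of Step 2 satisfies $\xi(v)=\xi(y)^{[t]}$.*

We use Choquet's lemma [11, Chapter 3]: the weak\* open slices of $B^*$ containing an extreme point form a base of its weak\* neighbourhoods in $B^*$. Given $\delta>0$, choose a slice $\{\zeta\in B^*:\zeta(p)>\alpha\}$ containing $\xi$, on which $|\zeta(u)-\xi(u)|<\delta$ for $u\in\{y,v\}$.

Since $\|p\|>\alpha$, this slice contains every functional in $B^*$ norming $p$. For large $k$ it also contains every functional norming $kp-u$. Consequently,
$$\big|\,\|kp-u\|-k\|p\|+\xi(u)\big|\le\delta,\qquad u\in\{y,v\}.$$
Substituting this in $\|kp-v\|\le N(kp)$ and letting $\delta\to0$ gives $\xi(v)\ge\min\{\xi(y),t\}$. Applied to $-\xi$, the same inequality gives $\xi(v)\le\max\{\xi(y),-t\}$. Together with $|\xi(v)|\le t$, these prove the claim.

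*Step 4. Identification of $Y$.*

Let $K$ be the weak\* closure of the set of extreme points of $B^*$, and let $\sigma(\xi)=-\xi$. By the Krein–Milman theorem, $Y$ is isometric to a closed subspace of $C_\sigma(K)$. This subspace separates the points of $K$. By Step 3 and continuity it is closed under truncations, the case $t\ge\|y\|$ being trivial.

On a bounded symmetric interval, every odd continuous piecewise linear function is a linear combination of truncations of the identity. Uniform approximation therefore gives $y^3\in Y$ for every $y\in Y$. By polarization, $Y$ contains all products of three of its elements, and hence all products of an odd number of them.

By the Stone–Weierstrass theorem, each function in $C_\sigma(K)$ is a uniform limit of polynomials in elements of $Y$. The odd parts of these polynomials belong to $Y$ and have the same limit. Thus $Y=C_\sigma(K)$. □

**Remark 2.** If $C_\sigma(K)$ has finite dimension $n$, Urysohn's lemma shows that $\sigma$ has exactly $n$ two-point orbits. So a finite-dimensional space satisfies (ii) exactly when its unit ball is a parallelotope. In particular, (ii) fails in the Euclidean plane.

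**Remark 3.** Step 4 is a routine argument, and Steps 2 and 3 are in the spirit of the classical study of intersections of balls [17, 19]. The point of Theorem 4.3 is that this geometry is forced by a perturbation estimate for regular mappings.

## 5. Exactness of the estimates

We now show that the estimates of Sections 2 and 3 are optimal for general target spaces, even when both mappings are single-valued. Rescaling the metric of $X$, we take $a=1$.

**Theorem 5.1.** *In each of the following cases there exist a complete metric space $X$, a Banach space $Y$, a point $x^\circ\in X$ and Lipschitz mappings $f,g:X\to Y$, with $f(x^\circ)=0$ and $r[f]\ge1$, having the stated properties.*

(i) *Given $q\in(0,1)$, one has $l[g]\le q$, $\sup_X\|g\|\le1$ and*
$$d\big(x^\circ,(f+g)^{-1}(0)\big)=\frac1q\ln\frac1{1-q}.$$

(ii) *Given $\rho>0$ and a continuous nondecreasing $\varphi$ with $0\le\varphi(s)\le s$, the mapping $g$ has modulus $\varphi$, $\|(f+g)(x^\circ)\|=\rho$ and*
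$$d\big(x^\circ,(f+g)^{-1}(0)\big)\ge V(\rho)/8,$$
*where $V$ is defined by (4). In particular, $f+g$ has no zeros if $V(\rho)=\infty$.*

Both assertions use the space $X_Y$ and the mapping $f$ defined by (10).

**Lemma 5.2.** *Let $\rho$ and $\varphi$ be as in Theorem 5.1(ii), and let $\beta\in[\rho,\infty]$. There are a Banach space $Y$ and a mapping $g:X_Y\to Y$ with modulus $\varphi$, $\|g(x^\circ)\|=\rho$ and $\sup\|g\|\le\beta$, for which the following holds.*

*Suppose that $\lambda,U:[0,T)\to\mathbb R$ are continuous, $\lambda$ is positive and nondecreasing, and, for $0\le t'\le t<T$,*
$$|U(0)|\le\rho\lambda(0),\qquad|U(t)|\le\beta\lambda(t),\qquad|U(t)-U(t')|\le\lambda(t)\varphi(t-t'). \tag{12}$$
*Then every $x\in X_Y$ with $t=d(x,x^\circ)<T$ satisfies*
$$\lambda(t)\,\|f(x)+g(x)\|\ge U(t)-\int_0^t\lambda(\tau)\,d\tau. \tag{13}$$

**Proof.** Let $W$ be the set of finite words whose letters are pairs $(\gamma,s)\in\mathbb R\times(0,\infty)$, including the empty word $o$. We call $\gamma$ the *label* and $s$ the *length* of a letter. Let $|\alpha|$ be the total length of a word $\alpha$, and give $W$ the tree metric as in (10).

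Let $\mathcal L$ consist of all functions $u:W\to\mathbb R$ with
$$|u(o)|\le\rho,\qquad|u(\alpha)|\le\beta,\qquad|u(\alpha)-u(\alpha')|\le\varphi(d(\alpha,\alpha')).$$
On finite linear combinations of symbols $e_\alpha$, $\alpha\in W$, define the seminorm
$$\Big\|\sum c_\alpha e_\alpha\Big\|=\sup_{u\in\mathcal L}\Big|\sum c_\alpha u(\alpha)\Big|.$$
Let $Y$ be the completion of the quotient by its kernel. Every $u\in\mathcal L$ defines a functional of norm at most 1 on $Y$, and
$$\|e_o\|=\rho,\qquad\|e_\alpha\|\le\beta,\qquad\|e_\alpha-e_{\alpha'}\|\le\varphi(d(\alpha,\alpha')).$$
The equality holds because the constant function $\rho$ belongs to $\mathcal L$.

Every $v\in Y$ is the limit of a sequence of finite combinations, and these involve only countably many labels. We can therefore choose a label $\gamma(v)$ such that $v$ lies in the closed span of those $e_\alpha$ for which $\alpha$ does not contain $\gamma(v)$.

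For $x=(\Delta_1,\dots,\Delta_n)\in P$, let $\alpha(x)$ be the word with letters $(\gamma(\Delta_k),\|\Delta_k\|)$, $k=1,\dots,n$. Put $g(x)=-e_{\alpha(x)}$. Since $d(\alpha(x),\alpha(x'))\le d(x,x')$, the mapping $g$ extends to $X_Y$ with modulus $\varphi$ and the stated bounds.

By continuity, it suffices to prove (13) for $x=(\Delta_1,\dots,\Delta_n)\in P$ with $|x|<T$. Put $t_k=\sum_{j\le k}\|\Delta_j\|$ and
$$u_k(\alpha)=U\big(\min\{|\alpha\wedge\alpha(x)|,\ t_k\}\big),\qquad k=0,\dots,n.$$
The function $\alpha\mapsto|\alpha\wedge\alpha(x)|$ is 1-Lipschitz, so (12) implies $u_k/\lambda(t_k)\in\mathcal L$.

If $\alpha$ does not contain the label $\gamma(\Delta_k)$, then $|\alpha\wedge\alpha(x)|\le t_{k-1}$, and so $u_n(\alpha)=u_{k-1}(\alpha)$. By the choice of this label,
$$\langle u_n,\Delta_k\rangle=\langle u_{k-1},\Delta_k\rangle\le\lambda(t_{k-1})\|\Delta_k\|\le\int_{t_{k-1}}^{t_k}\lambda.$$
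Consequently,
$$\lambda(t_n)\|f(x)+g(x)\|\ge\Big\langle u_n,\ e_{\alpha(x)}-\sum_k\Delta_k\Big\rangle\ge U(t_n)-\int_0^{t_n}\lambda.\qquad\square$$

**Proof of Theorem 5.1.** (i) Apply Lemma 5.2 with $\varphi(s)=qs$ and $\rho=\beta=1$. The functions $U(t)=\lambda(t)=e^{qt}$ satisfy (12). The right-hand side of (13) equals $(1-(1-q)e^{qt})/q$, which is positive for $t<q^{-1}\ln(1/(1-q))$. This gives the lower bound, and Theorem 3.1 gives the upper one.

(ii) Apply Lemma 5.2 with $\beta=\infty$. If $\varphi(s)\equiv s$, the choice $\lambda=1$, $U(t)=\rho+t$ shows that $f+g$ has no zeros.

Otherwise $\mu$ is positive on $(0,\infty)$. It is also continuous there, since $\mu(t)$ is nondecreasing and $\mu(t)/t$ is nonincreasing. Put $T=V(\rho)/8$ and define a decreasing function $R:[0,T)\to(0,\rho]$ by
$$\int_{R(t)}^\rho\frac{d\tau}{\mu(\tau)}=8t.$$
Set
$$\eta=4\mu(R),\qquad\lambda=(\rho/R)^{1/2},\qquad U(t)=\rho+\int_0^t\lambda\,(1-\eta)_+.$$
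Then $R'=-2\eta$, the function $\lambda'/\lambda=\eta/R$ is nondecreasing, and $(\lambda R)'=-\lambda\eta$. Hence
$$U(t)-\int_0^t\lambda\ \ge\ \rho-\int_0^t\lambda\eta=\lambda(t)R(t)>0.$$
The assertion will follow from (13) once the last inequality in (12) is verified. The first two are immediate.

Fix $0<s\le t<T$ and write
$$\frac{U(t)-U(t-s)}{\lambda(t)}=\int_0^sI(\tau)\,d\tau,\qquad I(\tau)=\frac{\lambda(t-\tau)}{\lambda(t)}\,\big(1-\eta(t-\tau)\big)_+.$$
We must show that the integral is at most $\varphi(s)$. In the rest of the proof, $R$ and $\eta$ are evaluated at $t-\tau$. Monotonicity of $\lambda'/\lambda$ and definition (4) give
$$I(\tau)\le(1-\eta)_+\,e^{-\eta\tau/R},\qquad\eta\ge4m(s')\min\{1,R/s'\}\quad\text{for all }s'>0. \tag{14}$$

Suppose first that $m(s)\le1/2$. Taking $s'=s$ in (14), we get $\eta(1+\tau/R)\ge4m(s)\tau/s$ for $0\le\tau\le s$. Since $(1-\eta)_+\le e^{-\eta}$,
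$$\int_0^sI(\tau)\,d\tau\le s\int_0^1e^{-4m(s)\theta}\,d\theta\le s(1-m(s))=\varphi(s).$$
The second inequality holds because the function $b\mapsto\int_0^1e^{-4b\theta}d\theta$ is convex, equals 1 at $b=0$, and is less than $1/2$ at $b=1/2$.

Now suppose that $m(s)>1/2$. If $m>1/2$ throughout $(0,s]$, then $\eta\ge2$ and $I=0$. Otherwise, by continuity, $m(s')=1/2$ for some $s'<s$. For each $\tau$, (14) then gives either $\eta\ge2$ or $\eta/R\ge2/s'$. In both cases $I(\tau)\le e^{-2\tau/s'}$, and
$$\int_0^sI(\tau)\,d\tau\le s'/2=\varphi(s')\le\varphi(s).\qquad\square$$

Theorems 2.1 and 5.1 together give an exact solvability criterion.

**Corollary 5.3.** *Let $a=1$, and let $\varphi$ be continuous and nondecreasing with $0\le\varphi(s)\le s$. The following are equivalent:*

(i) *$F+G$ is surjective for all $X,Y,F,G$ satisfying (A1) and (A2) such that $G$ is convex-valued with modulus $\varphi$;*

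(ii) *the same holds for all Banach spaces $Y$ and single-valued Lipschitz $F$ and $G$;*

(iii) $\displaystyle\int_0^1\frac{dt}{\mu(t)}<\infty$.

**Remark 1.** For $\varphi(s)=s/(1+s)$ one has $\mu(t)\le t$. A single-valued perturbation with this modulus can therefore destroy surjectivity. If $Y$ admits truncations it cannot, by Corollary 4.2, since $t-\varphi(t)=t^2/(1+t)$ is unbounded. Thus, when the Lipschitz constant reaches the rate of regularity, solvability itself depends on the geometry of the target space.
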